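# A Midpoint Proof of the Mistake Bound for Online Multiple Kernel Similarity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online Multiple Kernel Similarity (OMKS) learning trains one similarity operator per kernel and combines the kernels by multiplicative weights. Its main theorem, stated by Xia, Hoi, Jin and Zhao, bounds the mistakes of the combination by the regularized hinge loss of the best kernel. This note gives a short, self-contained proof with the original hypotheses and constants. The passive-aggressive analysis is reduced to one factored difference of squares, which depends on the learner's margin only at the midpoint of an update. The classical weighted majority estimate then finishes the proof. The saving over the shortest earlier argument is modest, since it removes intermediate estimates but keeps the classical potentials. We also show that the theorem must be read as counting mistakes of the weighted vote, because it fails for the weighted sum of real-valued scores.

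**Index Terms**—Online learning, mistake bounds, multiple kernel learning, passive-aggressive algorithms, weighted majority

## 1 Introduction

Similarity functions for image retrieval are often learned from triplets, each made of a query, a relevant image and an irrelevant image. The OMKS algorithm of Xia et al. [1] does this online with several kernels. It runs a passive-aggressive learner, called Online Kernel Similarity (OKS), for each kernel, and it discounts a kernel whenever that kernel's learner misranks a triplet.

Theorem 2 of [1] says that the combination competes with the best operator for the best kernel in hindsight. Its proof is not printed there, but the indicated route is to join the analyses of passive-aggressive learning [2] and Hedge [3]. The shortest earlier proof we know takes this route, with the weighted majority estimate [4] in place of the Hedge analysis. Most of its length lies in the passive-aggressive part, which derives an inequality quadratic in the step sizes, deduces a bound on the learner's weighted hinge loss, and converts that bound to a count of mistakes.

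These three stages can be replaced by one. The change in squared distance to a competitor is linear in the midpoint of the update. The margin at that midpoint is at most $1$, and after a mistake it is at most $1/2$. This gap counts the mistakes directly. The note offers:

- a one-step proof of the single kernel bound, with no intermediate loss bound, duality or optimality condition;
- a complete proof of all three inequalities of the OMKS theorem that relies on no cited result;
- an example that settles an ambiguity in the original definition of a mistake.

Section 2 credits earlier work and Section 3 fixes notation. Section 4 contains the whole proof. Section 5 compares it with other proofs and discusses its scope, and Section 6 concludes.

## 2 Related Work

Three lines of work bear on the argument.

### 2.1 Passive-Aggressive Learning

The single kernel bound is the PA-I mistake bound of Crammer et al. [2], transferred to operators in [1, Theorem 1]. Their proof is the closest to ours. We take from it the squared distance potential and the elementary bounds on the step size.

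Shalev-Shwartz and Singer [5] obtain bounds of this kind by dual ascent, and Orabona et al. [6] obtain sharper ones by mirror descent. Very short proofs exist for the Perceptron [7], but they use the fact that it updates only on mistakes, which OKS does not satisfy. Evaluating an iterate after its update is a familiar idea for implicit updates [8], and our difference of squares is a form of the three-point identity used there.

### 2.2 Prediction with Expert Advice

The estimate for the combination weights is due to Littlestone and Warmuth [4]. Hedge [3] extends it to fractional losses. We reproduce the estimate in full and claim no novelty for it.

### 2.3 Online Multiple Kernel Learning

Pairing one online learner per kernel with multiplicative weights goes back to Jin et al. [9] and Hoi et al. [10], who treat classification with Perceptron updates. The form of the OMKS bound comes from that work.

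## 3 Preliminaries

Fix $C>0$ and triplets $(p_t,p_t^+,p_t^-)$, $t=1,\dots,T$.

### 3.1 OKS

Let $\kappa$ be a kernel with real reproducing kernel Hilbert space $\mathcal H$. Put
$$\phi_t=\kappa(p_t,\cdot),\qquad \psi_t=\kappa(p_t^+,\cdot)-\kappa(p_t^-,\cdot).$$
An operator $L$ on $\mathcal H$ defines the similarity $S_L(q,p)=\langle\kappa(q,\cdot),L\kappa(p,\cdot)\rangle$. Its *margin* and *hinge loss* at trial $t$ are
$$\mu_t(L)=S_L(p_t,p_t^+)-S_L(p_t,p_t^-)=\langle\phi_t,L\psi_t\rangle,\qquad \ell_t(L)=\max\{0,1-\mu_t(L)\}.$$

Let $Z_t$ be the operator $h\mapsto\langle\psi_t,h\rangle\phi_t$. Every Hilbert–Schmidt operator $A$ satisfies
$$\langle A,Z_t\rangle_{HS}=\mu_t(A).\tag{1}$$
Indeed, in an orthonormal basis $(e_k)$ containing $\psi_t/\|\psi_t\|$, only that vector contributes to $\sum_k\langle Ae_k,Z_te_k\rangle$. If $\psi_t=0$, both sides vanish. In particular,
$$r_t:=\|Z_t\|_{HS}^2=\mu_t(Z_t)=\kappa(p_t,p_t)\big(\kappa(p_t^+,p_t^+)-2\kappa(p_t^+,p_t^-)+\kappa(p_t^-,p_t^-)\big).$$

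OKS starts from $L_0=I$ and sets
$$L_t=L_{t-1}+\tau_tZ_t,\qquad \tau_t=\min\{C,\ \ell_t(L_{t-1})/r_t\}.\tag{2}$$
If $r_t=0$, then $Z_t=0$ and the step size has no effect, so we take $\tau_t=C$. We write $z_t=1$ if trial $t$ is a *mistake*, meaning $\mu_t(L_{t-1})\le0$, and $z_t=0$ otherwise.

### 3.2 OMKS

Given kernels $\kappa_1,\dots,\kappa_m$ and $\beta\in(0,1)$, OMKS runs (2) separately for each kernel. An index $i$ marks the objects belonging to $\kappa_i$. Its mistake indicators are $z_i(t)$, and $M_i=\sum_t z_i(t)$. The weights are
$$\theta_i(0)=1,\qquad \theta_i(t)=\theta_i(t-1)\beta^{z_i(t)},\qquad q_i(t)=\frac{\theta_i(t)}{\sum_j\theta_j(t)}.$$
As in [1, Theorem 2], the number of mistakes of OMKS is
$$M=\#\Big\{t:\ \sum_{i=1}^m q_i(t-1)z_i(t)\ge\tfrac12\Big\}.\tag{3}$$
Section 5.2 discusses the other expression for $M$ printed in [1].

## 4 Theoretical Analysis

We treat one kernel first and then the combination.

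**Theorem 1.** *Let $R>0$, suppose $r_t\le R$ for all $t$, and put $c=\min\{1/R,C\}$. For every operator $L$,*
$$c\sum_{t=1}^T z_t\le\|L-I\|_{HS}^2+2C\sum_{t=1}^T\ell_t(L).$$

*Proof.* We may assume $\|L-I\|_{HS}<\infty$, so that every $L_t-L$ is Hilbert–Schmidt. Two facts can be read off (2).

- (a) We have $cz_t\le\tau_t\le C$, because a mistake has hinge loss at least $1$.
- (b) If $\tau_t>0$, then $\mu_t(L_{t-1})\le1-z_t$ and $\mu_t(L_t)\le1$. Indeed, the margin starts below $1$, starts at or below $0$ on a mistake, and rises by $\tau_tr_t\le1-\mu_t(L_{t-1})$.

Factor the difference of squares using (1). Then apply (b) together with $\mu_t(L)\ge1-\ell_t(L)$, and finally (a):
$$
\begin{aligned}
\|L_t-L\|_{HS}^2-\|L_{t-1}-L\|_{HS}^2
&=\tau_t\big(\mu_t(L_{t-1})+\mu_t(L_t)-2\mu_t(L)\big)\\
&\le\tau_t\big(2\ell_t(L)-z_t\big)\ \le\ 2C\ell_t(L)-cz_t.
\end{aligned}\tag{4}
$$
Summed over $t$, the left side is at least $-\|L-I\|_{HS}^2$. □

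For $R_i>0$, define as in [1]
$$g_i=\inf_L\ \frac{\|L-I\|_{HS}^2+2C\sum_{t=1}^T\ell_{t,i}(L)}{\min\{1/R_i,C\}},$$
where $L$ ranges over the operators on the Hilbert space of $\kappa_i$. We can now prove the main theorem of [1].

**Theorem 2.** *Suppose $r_{t,i}\le R_i$ for all $t$ and $i$. For every $\beta\in(0,1)$,*
$$M\ \le\ \frac{2\ln(1/\beta)}{1-\beta}\min_iM_i+\frac{2\ln m}{1-\beta}\ \le\ \frac{2\ln(1/\beta)}{1-\beta}\min_ig_i+\frac{2\ln m}{1-\beta}.\tag{5}$$
*For $\beta=\sqrt T/(\sqrt T+\sqrt{\ln m})$,*
$$M\le2\left(\Big(1+\sqrt{\tfrac{\ln m}{T}}\Big)\min_ig_i+\ln m+\sqrt{T\ln m}\right).\tag{6}$$

*Proof.* The total weight starts at $m$ and never increases. On a trial counted by (3), at least half of it is multiplied by $\beta$, so the total is multiplied by at most $1-\frac{1-\beta}{2}\le e^{-(1-\beta)/2}$. Hence, for every $i$,
$$\beta^{M_i}=\theta_i(T)\le\sum_j\theta_j(T)\le m\,e^{-(1-\beta)M/2}.$$
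Taking logarithms gives the first inequality in (5). The second holds because $M_i\le g_i$ by Theorem 1.

For $m\ge2$ and the stated $\beta$, the inequality $\ln(1/\beta)\le1/\beta-1$ and direct substitution give
$$\frac{\ln(1/\beta)}{1-\beta}\le\frac1\beta=1+\sqrt{\frac{\ln m}{T}},\qquad \frac{\ln m}{1-\beta}=\ln m+\sqrt{T\ln m}.$$
Thus (5) implies (6). For $m=1$ the weight plays no role, and $M=M_1\le g_1$ gives (6). □

## 5 Comparison and Scope

Nothing in this section is needed for the proof.

### 5.1 Comparison with Earlier Proofs

Write $\hat\ell_t=\ell_t(L_{t-1})$ for the learner's loss. The proof of Theorem 1 in [1], following [2], expands the square and establishes three cumulative inequalities:
$$\sum_t\tau_t\big(2\hat\ell_t-\tau_tr_t-2\ell_t(L)\big)\le\|L-I\|_{HS}^2,$$
$$\sum_t\tau_t\hat\ell_t\le\|L-I\|_{HS}^2+2C\sum_t\ell_t(L),\qquad\quad c\sum_tz_t\le\sum_t\tau_t\hat\ell_t.$$
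Section 4 needs none of them. The identity in (4) is algebraically equivalent to their expansion, and (b) uses the same constraint $\tau_tr_t\le\hat\ell_t$. In factored form, however, there is no quadratic term to absorb. Each of the three margins is bounded separately, and the mistake indicator appears at once.

The other routes need more apparatus, although they give more general or sharper results. Dual ascent [5] requires a dual problem, weak duality and an estimate of the dual increase. The analysis in [6] rests on a mirror descent lemma proved with Fenchel conjugates. The implicit update analysis [8] requires identifying (2) as a proximal step and using its optimality condition, after which losses must still be converted to mistakes.

### 5.2 The Definition of a Mistake

In [1], the count (3) is equated with the number of trials on which a combined similarity $S_{L_{t-1}}$ has nonpositive margin. That symbol is not defined there for several kernels. Suppose its margin means the weighted vote
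$$\sum_iq_i(t-1)\big(1-2z_i(t)\big),$$
in analogy with [1, Eq. (3)]. Then the two counts are identical, and Theorem 2 covers both.

One might instead take the real-valued sum $\sum_i\theta_i(t-1)\mu_{t,i}(L_{t-1,i})$, as in [1, Eq. (20)]. Under that reading the statement is false, as the following construction shows.

**Proposition 1.** *For every real $m\times T$ array $(a_{it})$, there are kernels and triplets with $\mu_{t,i}(L_{t-1,i})=\mu_{t,i}(I)=a_{it}$ for all $i$ and $t$.*

*Proof.* On $(\mathbb R^T)^m$, let $\kappa_i$ be the dot product of the $i$-th blocks, and identify its Hilbert space with $\mathbb R^T$. With $e_1,\dots,e_T$ the standard basis, take
$$p_t=(e_t,\dots,e_t),\qquad p_t^+=(a_{1t}e_t,\dots,a_{mt}e_t),\qquad p_t^-=0.$$
Then $\phi_{t,i}=e_t$ and $\psi_{t,i}=a_{it}e_t$. Every earlier update is a multiple of $e_se_s^\top$ with $s<t$, so $L_{t-1,i}e_t=e_t$. □

Take $m=2$, $a_{1t}=1$ and $a_{2t}=-\beta^{-T}$, with $R_1=1$ and $R_2=\beta^{-2T}$. Then $M_1=g_1=0$. The real-valued combined margin is $1-\beta^{t-1-T}<0$, so the sum misranks all $T$ triplets. Both bounds in (5) equal $2\ln2/(1-\beta)$, and the bound in (6) equals $2(\ln2+\sqrt{T\ln2})$. Each is below $T$ for large $T$. The vote, by contrast, errs only at $t=1$. Thus (3) is the reading under which the theorem holds.

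*Remark.* With $m=1$, the second inequality in (5) is exactly Theorem 1. By Proposition 1, the first inequality is a weighted majority bound for arbitrary patterns of expert mistakes. Every proof of Theorem 2 therefore establishes both facts, and Section 4 spends one chain of inequalities on each.

## 6 Conclusions

The OMKS mistake bound follows, with its original constants, from one difference of squares and one estimate of the total weight. The simplification lies in the passive-aggressive part, where bounding the margins at the two ends of an update replaces three cumulative inequalities. It streamlines the classical method rather than introducing a new one, and we did not shorten the weighted majority step. The theorem applies to the weighted vote. A guarantee of the same form for the real-valued combination would need further assumptions or a different weight update.
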